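\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Just Enough Information:\\ The Optimal Sample Size for $k$-Means on Balanced Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform sampling is the cheapest way to shrink a clustering task. We determine how large the sample must be for $k$-means when each cluster of some optimal solution holds at least a $\mu$ fraction of the data. For $k\ge2$ and $\mu\le 1/(2k)$, a $(1+\epsilon)$-approximation can be computed from the sample alone, with probability $1-\delta$, from $\Theta(\log(k/\delta)/(\mu\epsilon^2))$ draws and no fewer. The bound is tight up to an absolute constant in all four parameters. It needs no assumption on dimension, diameter, tails or separation. The best previous bound for this guarantee, $O(k/(\mu\epsilon^2\delta^2))$, required strongly separated clusters. The main tool is a chaining inequality for minima of linear functions that loses no logarithm of the sample size. We also show that when candidates may be evaluated on the whole dataset, as in the Random Sampling algorithm of Xu et al.\ (2020), the factor $1/\delta$ in their approximation ratio can be reduced to $O(\log(1/\delta))$.
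\end{abstract}

\section{Introduction}
Clustering groups unlabeled data by similarity, and it is often applied to datasets that are expensive to read even once. In variance-based $k$-clustering, of which $k$-means is the standard example, a partition is charged the squared distances from the points to the centroids of their clusters. The usual methods, such as Lloyd's iteration \cite{lloyd} and $k$-means++ \cite{av}, scan the data repeatedly. A uniform sample avoids the scans but may miss a small, distant cluster. It is therefore natural to consider \emph{$\mu$-balanced} instances, in which every cluster of some optimal solution contains at least a $\mu$ fraction of the points \cite{mop,hjl}.

Building on Inaba, Katoh and Imai \cite{iki}, Xu et al.\ \cite{xu} draw $m$ points, enumerate the clusterings of the sample, and keep the one whose centroids perform best on the whole dataset. Their main theorem states that on $(\ln m/m)$-balanced instances the ratio is
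\begin{equation}\label{eq:old}
1+\frac{1}{(1-\eta)\delta\ln m}\qquad\text{with probability at least}\quad 1-\delta-m^{-\eta^2/2}.
\end{equation}
Their proof bounds the failure probability for one cluster at a time. A union bound over the clusters multiplies the last term by $k$, and we keep this factor explicit. The guarantee \eqref{eq:old} has two weaknesses. Its error grows linearly in $1/\delta$, and the algorithm still reads every point in order to choose among its candidates.

Less is known when only the sample may be read. For $k=1$, Bertolotti et al.\ \cite{brss} show that $\Theta(\log(1/\delta)/\epsilon)$ draws are necessary and sufficient for ratio $1+\epsilon$. For $k$-median, Huang, Jiang and Lou \cite{hjl} obtain ratio $1+\epsilon$ with constant probability from $\tilde O(k/(\mu\epsilon^3))$ draws. For $k$-means, Klochkov, Kroshnin and Zhivotovskiy \cite{kkz} prove the dimension-free additive error bound
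\[
O\Big(\OPT_1\cdot\Big(\log^2m\sqrt{\tfrac{k}{\mu m}}+\sqrt{\tfrac{\log(1/\delta)}{\mu m}}\Big)\Big)
\]
and show that the order $1/\sqrt{\mu m}$ is unavoidable. Here $\OPT_j$ is the optimal cost with $j$ centers. As $\OPT_1/\OPT_k$ is unbounded, this gives no approximation ratio. Recently, Carmel and Krauthgamer \cite{ck} obtained ratio $1+\epsilon$ from $O(k/(\mu\epsilon^2\delta^2))$ draws, as a consequence of a coreset theorem. They require the separation $\OPT_k\le c\mu\delta\,\OPT_{k-1}$ for a small constant $c$. Hu, Huang and Xu \cite{hhx} obtain coresets by uniform sampling without separation, for data generated by Gaussian or other light-tailed mixtures.

\textbf{Our contributions.}
We address both weaknesses of \eqref{eq:old}, assuming only balancedness.
\begin{itemize}
\item If the enumeration may leave sample points out, then $1/\delta$ in \eqref{eq:old} can be replaced by $O(\log(1/\delta))$ once $\mu m=\Omega(\log(1/\delta))$ (Theorem \ref{thm:scan}). This is the elementary part of the paper.
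\item Our main result is that $O(\log(k/\delta)/(\mu\epsilon^2))$ draws give ratio $1+\epsilon$ with probability $1-\delta$, with no other access to the data (Theorem \ref{thm:main}). Relative to \cite{ck}, the separation assumption disappears and $k/\delta^2$ becomes $\log(k/\delta)$. Relative to \cite{kkz}, $\OPT_1$ becomes $\OPT_k$ and $\sqrt k\log^2m$ becomes $\sqrt{\log k}$.
\item Every algorithm needs $\Omega(\log(k/\delta)/(\mu\epsilon^2))$ draws, even on the real line (Theorem \ref{thm:lower}). In particular, the rate $1/\ln m$ in \eqref{eq:old} cannot be reached from the sample alone.
\item For distributions on the unit ball, our chaining inequality removes the factor $\log(m/k)$ from the excess risk bound $O(\log(m/k)\sqrt{k\log k/m})$ of Appert and Catoni \cite{ac} (Theorem \ref{thm:ball}).
\end{itemize}

The Warm-up section fixes notation and lists standard facts. The Random Sampling section gives the two algorithms and their analysis, and the Lower Bound section proves optimality. The Extensions section treats size constraints and bounded distributions. We close with a discussion of the limits of the results.

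\section{Warm-up}
\subsection{Variance-Based $k$-Clustering}
Let $X$ be a multiset of $n$ points in $\R^d$ and let $k\ge2$. We write $Pf$ for the average of a function $f$ over $X$. For a tuple of centers $C=(c_1,\dots,c_k)$, let
\[
\dist(x,C)=\min_j\|x-c_j\|,\qquad \cost(C)=P\,\dist(\cdot,C)^2,\qquad \OPT=\min_C\cost(C).
\]
The value of a partition of $X$ is the average squared distance from a point to the centroid of its part. The least value of a partition into $k$ parts is also $\OPT$.

For the upper bounds we fix an optimal partition $X_1^*,\dots,X_k^*$ with $p_a:=|X_a^*|/n\ge\mu$ for all $a$. In particular $\mu\le1/k$. Its centroids are $O=(o_1,\dots,o_k)$. For $x\in X_a^*$ we put $a(x)=a$ and $r(x)=\|x-o_a\|$, so that $Pr^2=\OPT$. The sample $x_1,\dots,x_m$ consists of independent uniform draws from $X$, and $N_a$ is the number of draws from $X_a^*$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

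\subsection{Voronoi Partition and Centroid Lemma}
The Voronoi partition of $C$ assigns each point to its nearest center, with ties broken by index. By optimality, $r(x)=\dist(x,O)$ for all $x\in X$. For a finite multiset $A$ with centroid $c(A)$, the Centroid Lemma is the identity
\[
\sum_{x\in A}\|x-v\|^2=\sum_{x\in A}\|x-c(A)\|^2+|A|\,\|c(A)-v\|^2 .
\]
It shows that the Voronoi partition of $C$ has value at most $\cost(C)$, and that
\begin{equation}\label{eq:err}
\cost(C)\le\OPT+\err(C),\qquad\text{where}\quad \err(C):=\sum_a p_a\|c_a-o_a\|^2 .
\end{equation}

Without separation, the centers of a good solution need not correspond one-to-one to those of $O$. We therefore measure distances in both directions. Given $C$, let $o_{\pi(j)}$ be the optimal center nearest to $c_j$, and define
\[
D_a=\dist(o_a,C),\qquad \rho_j=\|c_j-o_{\pi(j)}\|,\qquad Q(C)=\sum_a p_aD_a^2,\qquad U(C)=\mu\sum_j\rho_j^2 .
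\]
Note that $Q(C)\le\err(C)$. If $c_j$ is a nearest center to $x\in X$, the triangle inequality gives
\begin{equation}\label{eq:tri}
|\dist(x,C)-D_{a(x)}|\le r(x),\qquad |\rho_j-r(x)|\le\dist(x,C).
\end{equation}
Finally, let $f_C(x)=\dist(x,C)^2-r(x)^2$, so that $Pf_C=\cost(C)-\OPT\ge0$.

\subsection{Facts from Probability}
Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The following facts are standard \cite{blm}.

\smallskip\noindent\textbf{Fact 1} (Chernoff). Let $Z$ be a sum of independent $[0,1]$-valued variables and let $0<\eta<1$. If $\E Z\ge z$, then $\Pr[Z<(1-\eta)z]\le e^{-\eta^2z/2}$. If $\E Z\le z$, then $\Pr[Z>2z]\le e^{-z/3}$.

\smallskip\noindent\textbf{Fact 2} (bounded differences). If $Z$ is a function of $B$ independent variables, each of which can change it by at most $1/B$, then $\Pr[Z>\E Z+\eta]\le e^{-2\eta^2B}$ for $\eta>0$.

\smallskip\noindent\textbf{Fact 3} (symmetrization and contraction). For independent $Y_i$, we have $\E\sup_f\sum_i(f(Y_i)-\E f(Y_i))\le2\,\E\sup_f\sum_i\sigma_if(Y_i)$. If $\varphi:\R\to\R$ is $\lambda$-Lipschitz, then $\E\sup_f\sum_i\sigma_i\varphi(f(Y_i))\le\lambda\,\E\sup_f\sum_i\sigma_if(Y_i)$.

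\section{Random Sampling}
\subsection{Selecting with the Whole Dataset}
We first show that some subsets of the sample have accurate centroids. The proof combines the variance identity of \cite{iki} with independent repetition inside each cluster.

\begin{lemma}\label{lem:cand}
Let $0<\delta<1$, let $q=\lceil\log_2(2/\delta)\rceil$, and let $g\ge1$ be an integer. Condition on the labels $a(x_1),\dots,a(x_m)$, and suppose that $N_a\ge qg$ for all $a$. With probability at least $1-\delta$ there are $k$ disjoint groups of $g$ draws whose centroids $C^0$ satisfy $\err(C^0)\le4\,\OPT/g$.
\end{lemma}
\begin{proof}
Let $v_a$ be the average of $r^2$ over $X_a^*$, so that $\sum_ap_av_a=\OPT$. Form $q$ disjoint groups of $g$ draws from $X_a^*$, in order of index. By independence, the squared distance from the centroid of a group to $o_a$ has expectation $v_a/g$. Let $Y_a$ be the least of these $q$ squared distances. Markov's inequality gives $\Pr[Y_a>tv_a/g]\le t^{-q}$ for $t\ge1$, and hence
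\[
\E Y_a^{q/2}\le(v_a/g)^{q/2}\Big(1+\int_1^\infty s^{-2}\,ds\Big)=2(v_a/g)^{q/2}.
\]
Since $q\ge2$, Minkowski's inequality gives $\E(\sum_ap_aY_a)^{q/2}\le2(\OPT/g)^{q/2}$. Thus $\sum_ap_aY_a>4\,\OPT/g$ has probability at most $2\cdot4^{-q/2}\le\delta$.
\end{proof}

Algorithm \ref{alg:scan} is the algorithm of \cite{xu}, with the enumeration enlarged so that the groups need not cover the sample.

\begin{algorithm}[htb]
\caption{Random Sampling with evaluation on the dataset}\label{alg:scan}
\KwIn{Dataset $X$, integers $k$ and $m\ge k$.}
\KwOut{A $k$-clustering of $X$.}
Draw $x_1,\dots,x_m$ independently and uniformly from $X$\;
\For{every $k$-tuple of disjoint nonempty groups of draws}{
Compute the centroids $C$ of the groups and the value of the Voronoi partition of $X$ given by $C$\;}
\Return the partition of least value.
\end{algorithm}

\begin{theorem}\label{thm:scan}
Let $X$ be $\mu$-balanced, let $\eta,\delta\in(0,1)$, and suppose that $(1-\eta)\mu m\ge q:=\lceil\log_2(2/\delta)\rceil$. With probability at least $1-\delta-ke^{-\eta^2\mu m/2}$, Algorithm \ref{alg:scan} has approximation ratio at most
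\[
1+\frac{\min\{1/\delta,\ 8q\}}{(1-\eta)\mu m}.
\]
\end{theorem}
\begin{proof}
Put $N=(1-\eta)\mu m$. By Fact 1, all $N_a$ are at least $N$, except with probability $ke^{-\eta^2\mu m/2}$. Condition on such labels. If $8q\le1/\delta$, apply Lemma \ref{lem:cand} with $g=\lfloor N/q\rfloor\ge N/(2q)$. Otherwise take all draws from $X_a^*$ as the $a$-th group. Then $\E\,\err\le\OPT/N$, and Markov's inequality applies. In both cases \eqref{eq:err} finishes the proof.
\end{proof}

For $\mu=\ln m/m$ this is \eqref{eq:old} with an exponentially better dependence on $\delta$.

\subsection{Selecting with the Sample Alone}
The candidate of least cost on the sample can be a poor choice, because it may spend centers on a few distant draws. We counter this in two ways. First, candidates are compared in pairs by a median over blocks of the sample, as in the tournaments of Lugosi and Mendelson \cite{lm}. Second, each center pays a penalty for serving a group of draws of its own. Let $h=\lceil\mu m/2\rceil$ and
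\[
\kappa(C)=\min\Big\{\frac1m\sum_{j=1}^k\sum_{i\in I_j}\|x_i-c_j\|^2\ :\ I_1,\dots,I_k\subseteq\{1,\dots,m\}\text{ disjoint},\ |I_j|=h\Big\}.
\]
This is a minimum-cost flow problem. It is feasible when $\mu m\ge2$, since then $h\le\mu m\le m/k$. The penalty takes the place of the hard constraint on cluster sizes in \cite{kkz,hjl}. The estimator of \cite{kkz} also uses medians over blocks.

In Algorithm \ref{alg:main}, $c_0$ is a sufficiently large absolute constant, and $P_bf$ is the average of $f$ over block $b$.

\begin{algorithm}[htb]
\caption{Random Sampling with evaluation on the sample}\label{alg:main}
\KwIn{Uniform draws from $X$, parameters $k,\mu,\epsilon,\delta$.}
\KwOut{$k$ centers.}
Set $\xi=\epsilon/30$, $g=\lceil4/\xi\rceil$ and $\ell=\lceil c_0/(\mu\xi^2)\rceil$, and let $B$ be the least odd integer that is at least $c_0\ln(k/\delta)$\;
Draw $m=B\ell$ points and split them into $B$ consecutive blocks of size $\ell$\;
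Let $\mathcal L$ list the centroid tuples of all $k$-tuples of disjoint groups of $g$ draws\;
\For{every $C\in\mathcal L$ and every block $b$}{
Compute $\Phi_b(C)=P_b\,\dist(\cdot,C)^2+\xi\kappa(C)$\;}
For $C,C'\in\mathcal L$, let $T(C,C')$ be the median over $b$ of $\Phi_b(C)-\Phi_b(C')$\;
\Return the first $\hat C\in\mathcal L$ that minimizes $\max_{C'\in\mathcal L}T(\hat C,C')$.
\end{algorithm}

The analysis rests on the following inequality. Its hypothesis holds, for example, when $F_i$ is a minimum of $K$ affine functions, because such a minimum increases by no more than its currently active piece does.

\begin{lemma}[Chaining]\label{lem:chain}
Let $w$ map a set $\Theta$ into the ball of radius $R$ about the origin of a Hilbert space, and let $K\ge2$. For $i=1,\dots,m$, let $F_i:\Theta\to\R$, and let $V_i$ be a set of at most $K$ unit vectors. Suppose that for every $\theta$ and $i$ there are a number $L_i(\theta)\ge0$ and a subset $V_i(\theta)\subseteq V_i$ of size at most $4$ such that
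\begin{equation}\label{eq:cert}
F_i(\theta')-F_i(\theta)\le L_i(\theta)\sum_{v\in V_i(\theta)}|\ip{v}{w(\theta')-w(\theta)}|\qquad\text{for all }\theta'\in\Theta .
\end{equation}
Suppose also that $\sup_\theta\sum_iL_i(\theta)^2\le L^2$ and $\sum_i\sup_\theta L_i(\theta)^2\le KL^2$. Then
\[
\E\sup_\theta\sum_{i=1}^m\sigma_iF_i(\theta)=O\big(RL\sqrt{\ln K}\big).
\]
\end{lemma}

A covering argument pays an amount of this order at every scale. We instead reveal the maximizer gradually, and show that both the information revealed and the remaining variance are summable over the scales. Chaining with information in place of covering numbers appears in \cite{aav}, and penalized minimization at each scale in \cite{vh}. Decomposing a measure into concentrated pieces at a small cost in entropy is in the spirit of \cite{eldan}. The proof uses no result from these papers.

\begin{proof}
By scaling, assume $R=L=1$. By projecting $w$ onto the span of the sets $V_i$, assume that the dimension is finite. It suffices to bound $\E\ip{\sigma}{F}$, where $\theta=\theta(\sigma)$ is an arbitrary function on the probability space $\{\pm1\}^m$ and $F=(F_i(\theta))_i$. Write $W=w(\theta)$, $L_i=L_i(\theta)$ and $\bar L_i=\sup_{\theta'}L_i(\theta')$.

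The matrix $G=\sum_i\bar L_i^2\sum_{v\in V_i}vv^{\top}$ has trace at most $K^2$. We use coordinates in an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_j\ge0$. For integers $t\ge0$ define
\[
\alpha_{t,j}=4^t\max\{1,\,4^t\lambda_j/K^2\},\qquad \|y\|_t^2=\sum_j\alpha_{t,j}y_j^2,\qquad \|y\|_{t,*}^2=\sum_jy_j^2/\alpha_{t,j}.
\]
These two norms are dual. Note that $\alpha_{0,j}=1$ and $\alpha_{t+1,j}\le16\alpha_{t,j}$.

\emph{Step 1: the partitions.}
Let $H(\cU)$ denote the entropy, in nats, of a partition $\cU$ of $\{\pm1\}^m$. Let $\cU_0$ be the trivial partition. For $t\ge1$, let $\cU_t$ minimize
\begin{equation}\label{eq:obj}
H(\cU)+\E\big\|W-\E[W\mid\cU]\big\|_t^2
\end{equation}
over all refinements $\cU$ of $\cU_{t-1}$. Put $H_t=H(\cU_t)$ and $M_t=\E[W\mid\cU_t]$. There are finitely many partitions, $\alpha_{t,j}\ge4^t$, and the partition into singletons gives \eqref{eq:obj} the value $m\ln2$. Hence $M_{t_*}=W$ for some finite $t_*$. By \eqref{eq:cert}, $W$ determines $F$, so $F$ is also $\cU_{t_*}$-measurable.

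We claim that for every $t\ge0$,
\begin{align}
\E\big[\exp(\tfrac12\ip{y}{W-M_t}^2)\mid\cU_t\big]&\le\exp(2\|y\|_{t,*}^2)&&\text{if }\|y\|_{t,*}\le1,\label{eq:sg}\\
\E\big[\ip{y}{W-M_t}^2\mid\cU_t\big]&\le4\|y\|_{t,*}^2&&\text{for all }y.\label{eq:var}
\end{align}
By Jensen's inequality and scaling, both follow from \eqref{eq:sg} in the case $\|y\|_{t,*}=1$. Put $\zeta=\ip{y}{W-M_t}$. For $t=0$ we have $|\zeta|\le2$, which suffices.

For $t\ge1$, fix a cell $A$ of $\cU_t$ and $s>0$. Suppose that $A'=A\cap\{\zeta\ge s\}$ has conditional probability $p>0$ in $A$. Then $p<1$, because $\zeta$ has mean zero on $A$. By duality, $\|\E[W\mid A']-\E[W\mid A]\|_t\ge s$. Splitting $A$ into $A'$ and $A\setminus A'$ therefore lowers the second term of \eqref{eq:obj} by at least $\Pr[A]\,ps^2$. It raises the first term by
\[
\Pr[A]\Big(p\ln\frac1p+(1-p)\ln\frac1{1-p}\Big)\le\Pr[A]\,p\ln\frac ep .
\]
Minimality forces $p\le e^{1-s^2}$. The same holds for $-\zeta$, and so
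\[
\E[e^{\zeta^2/2}\mid A]\le1+\int_0^\infty\tfrac12e^{u/2}\cdot2e^{1-u}\,du=1+2e<e^2 .
\]

\emph{Step 2: the entropies are summable.}
Comparing $\cU_t$ with $\cU_{t-1}$ in \eqref{eq:obj} gives $H_t-H_{t-1}\le\E\|M_t-M_{t-1}\|_t^2$. By \eqref{eq:var}, each coordinate $j$ contributes at most $4\alpha_{t,j}/\alpha_{t-1,j}\le64$ to the right side. Coordinates with $4^t\lambda_j\le K^2$ have weight $4^t$. Thus
\[
H_t-H_{t-1}\le4^t\,\E\|M_t-M_{t-1}\|^2+64\,\big|\{j:4^t\lambda_j>K^2\}\big| .
\]
Martingale increments are orthogonal, so $\sum_t\E\|M_t-M_{t-1}\|^2\le1$. Also $\sum_j\sum_{t:\,4^t\lambda_j>K^2}4^{-t}\le\frac43\sum_j\lambda_j/K^2\le\frac43$. Since $H_0=0$, we obtain
\begin{equation}\label{eq:ent}
\sum_{t=1}^{t_*}4^{-t}H_t\le\frac43\sum_{t=1}^{t_*}4^{-t}(H_t-H_{t-1})=O(1).
\end{equation}

\emph{Step 3: one direction, all scales.}
Let $\Pi_t$ be the projection onto the coordinates with $4^t\lambda_j>1$. These sets of coordinates increase with $t$. For a unit vector $v$ let
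\[
\beta_t(v)=4^t\|\Pi_tv\|_{t,*}^2=\sum_{j:\,4^t\lambda_j>1}v_j^2\min\Big\{1,\frac{K^2}{4^t\lambda_j}\Big\}\le1 .
\]
For fixed $j$, at most $\log_2K+1$ values of $t$ satisfy $1<4^t\lambda_j\le K^2$. Over the larger values of $t$, the minima sum to at most $4/3$. Hence $\sum_t\beta_t(v)\le\Lambda:=\log_2K+3$.

Define $\Gamma(v)=\sum_{t<t_*}4^t\ip{\Pi_tv}{W-M_t}^2$. For $0\le t\le u<t_*$ put
\[
Y_{t,u}=2^u\ip{\Pi_tv}{M_{u+1}-M_u},\qquad Z_u=\sum_{t\le u}2^{t-u-1}Y_{t,u}^2 .
\]
We have $2^t\ip{\Pi_tv}{W-M_t}=\sum_{u\ge t}2^{t-u}Y_{t,u}$, so the Cauchy--Schwarz inequality gives $\Gamma(v)\le4\sum_uZ_u$. Moreover $\|2^u\Pi_tv\|_{u,*}^2\le\beta_u(v)\le1$ and $M_{u+1}-M_u=\E[W-M_u\mid\cU_{u+1}]$. By \eqref{eq:sg} and Jensen's inequality, $\E[e^{Y_{t,u}^2/2}\mid\cU_u]\le e^{2\beta_u(v)}$. The weights in $Z_u$ sum to less than one, so convexity gives $\E[e^{Z_u/2}\mid\cU_u]\le e^{2\beta_u(v)}$. As $Z_u$ is $\cU_{u+1}$-measurable, successive conditioning yields $\E e^{\Gamma(v)/8}\le e^{2\Lambda}$.

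Let $\Gamma_i=\max_{v\in V_i}\Gamma(v)$ and $z=16\Lambda+16\ln K$. From $s_+\le8e^{s/8}$ we get $\E(\Gamma_i-z)_+\le8Ke^{2\Lambda-z/8}=8/K$. Consequently,
\begin{equation}\label{eq:square}
\E\sum_iL_i^2\Gamma_i\le z+\sum_i\bar L_i^2\,\E(\Gamma_i-z)_+\le z+8=O(\ln K).
\end{equation}

\emph{Step 4: the variances are summable.}
Let $F^{(t)}=\E[F\mid\cU_t]$. For fixed $t$, let $(W',F')$ be a copy of $(W,F)$ obtained by redrawing $\sigma$ independently within its cell of $\cU_t$. By exchangeability and \eqref{eq:cert},
\[
\E\|F-F^{(t)}\|^2=\sum_i\E(F_i'-F_i)_+^2\le4\,\E\sum_iL_i^2\sum_{v\in V_i(\theta)}\ip{v}{W'-W}^2\le8(J_t+J_t').
\]
Here $J_t$ and $J_t'$ denote the last expectation with $v$ replaced in the inner product by $\Pi_tv$ and by $v-\Pi_tv$, respectively.

Given $\sigma$, the vector $W'$ has mean $M_t$. So \eqref{eq:var} gives
\[
4^t\,\E[\ip{\Pi_tv}{W'-W}^2\mid\sigma]\le4^t\ip{\Pi_tv}{W-M_t}^2+4\beta_t(v).
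\]
The weights $L_i$ and the sets $V_i(\theta)$ depend on $\sigma$ but not on $t$. We may therefore sum over $t$ and use \eqref{eq:square}, which gives
\[
\sum_{t<t_*}4^tJ_t\le4\,\E\sum_iL_i^2(\Gamma_i+4\Lambda)=O(\ln K).
\]
In $J_t'$ we enlarge $L_i$ to $\bar L_i$ and $V_i(\theta)$ to $V_i$. By the definition of $G$,
\[
J_t'\le\sum_{j:\,4^t\lambda_j\le1}\lambda_j\,\E(W_j'-W_j)^2\le2\sum_{j:\,4^t\lambda_j\le1}\lambda_j\,\E W_j^2 .
\]
Hence $\sum_t4^tJ_t'\le\frac83\E\|W\|^2\le\frac83$. Altogether,
\begin{equation}\label{eq:dist}
\sum_{t<t_*}4^t\,\E\|F-F^{(t)}\|^2=O(\ln K).
\end{equation}

\emph{Step 5: summing the chain.}
Let $Y$ be a random vector that takes a constant value $Y_A$ on each cell $A$ of a partition $\cU$, and let $s>0$. Jensen's inequality and the bound $\E e^{s\ip{\sigma}{Y_A}}\le e^{s^2\|Y_A\|^2/2}$ give $s\,\E[\ip{\sigma}{Y_A}\mid A]\le\ln(1/\Pr[A])+s^2\|Y_A\|^2/2$. Averaging over $A$,
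\[
\E\ip{\sigma}{Y}\le\frac{H(\cU)}s+\frac s2\,\E\|Y\|^2 .
\]
Apply this with $Y=F^{(t+1)}-F^{(t)}$, $\cU=\cU_{t+1}$ and $s=4^t/\sqrt{\ln K}$, noting that $\E\|Y\|^2\le\E\|F-F^{(t)}\|^2$. Since $F^{(0)}$ is constant and $F^{(t_*)}=F$, summing over $t$ gives
\[
\E\ip{\sigma}{F}\le\sqrt{\ln K}\sum_{t<t_*}4^{-t}H_{t+1}+\frac1{2\sqrt{\ln K}}\sum_{t<t_*}4^t\,\E\|F-F^{(t)}\|^2 .
\]
By \eqref{eq:ent} and \eqref{eq:dist}, this is $O(\sqrt{\ln K})$.
\end{proof}

To apply the lemma, we encode $C$ by a vector whose length does not depend on the distances between the optimal centers. Carmel and Krauthgamer \cite{ck} encode a solution by its displacements from $O$ and their squared lengths, using separation to match the centers. We have no such matching, so we add coordinates that detect a change of $\pi$. Let
\[
u_j=c_j-o_{\pi(j)},\qquad z_{a,j}=\rho_j\,\mathbf 1[\pi(j)=a],\qquad w(C)=\big((u_j)_j,\ (z_{a,j})_{a,j},\ (D_a)_a\big).
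\]
Since $p_a\ge\mu$,
\begin{equation}\label{eq:norm}
\|w(C)\|^2=2\sum_j\rho_j^2+\sum_aD_a^2\le\frac{2U(C)+Q(C)}{\mu}.
\end{equation}
As is common in coreset analyses (see \cite{hhx}), we treat the cost of the cluster centers separately. Put $\psi_C(x)=\dist(x,C)^2-D_{a(x)}^2$.

\begin{lemma}\label{lem:cert}
For each $x\in X$ there is a set $V_x$ of at most $3k^2$ unit vectors with the following property. For every $C$ there is a subset $V_x(C)\subseteq V_x$ of size at most $4$ such that, for all $C'$,
\[
\psi_{C'}(x)-\psi_C(x)\le8\big(r(x)+D_{a(x)}\big)\sum_{v\in V_x(C)}|\ip{v}{w(C')-w(C)}| ,
\]
where $D_{a(x)}$ refers to $C$.
\end{lemma}
\begin{proof}
For each $a$ choose a unit vector $e_a$ with $x-o_a=\|x-o_a\|e_a$. Let $V_x$ consist of the unit vectors that read off $D_a$, $z_{a,j}$ and $\ip{e_a}{u_j}$ from $w(C)$, for all $a$ and $j$.

Now fix $C$. Let $a=a(x)$ and $r=r(x)$, let $c_j$ be a nearest center to $x$, and let $\bar a=\pi(j)$. Let $V_x(C)$ consist of the vectors that read off $D_a$, $D_{\bar a}$, $z_{\bar a,j}$ and $\ip{e_{\bar a}}{u_j}$. Denote the sum in the statement by $\Delta$, put $L=r+D_a$, and mark the quantities of $C'$ by primes. By \eqref{eq:tri},
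\[
\dist(x,C)\le L,\qquad \rho_j\le2L,\qquad \|x-o_{\bar a}\|\le\dist(x,C)+\rho_j\le3L .
\]
Also by \eqref{eq:tri}, $|\psi_C(x)|\le r(r+2D_a)\le2rL$, and likewise $|\psi_{C'}(x)|\le2r(L+\Delta)$. If $\Delta\ge L$, these two bounds add up to at most $6L\Delta$, and we are done.

Suppose that $\Delta<L$. Since $D_a^2-D_a'^2\le2L\Delta$, it is enough to show that $\dist(x,C')^2-\dist(x,C)^2\le6L\Delta$.

If $\pi'(j)=\bar a$, then $\rho_j'-\rho_j=z_{\bar a,j}'-z_{\bar a,j}$ and $\rho_j'+\rho_j\le5L$. Therefore
\begin{align*}
\dist(x,C')^2-\dist(x,C)^2&\le\|x-c_j'\|^2-\|x-c_j\|^2=-2\ip{x-o_{\bar a}}{u_j'-u_j}+\rho_j'^2-\rho_j^2\\
&\le6L|\ip{e_{\bar a}}{u_j'-u_j}|+5L|z_{\bar a,j}'-z_{\bar a,j}|\le6L\Delta .
\end{align*}

If $\pi'(j)\ne\bar a$, then $z_{\bar a,j}'=0$, so $\rho_j=|z_{\bar a,j}'-z_{\bar a,j}|$. Using $D_{\bar a}\le\rho_j$,
\[
\dist(x,C')\le\|x-o_{\bar a}\|+D_{\bar a}'\le\dist(x,C)+2\rho_j+|D_{\bar a}'-D_{\bar a}|\le\dist(x,C)+2\Delta .
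\]
Moreover $\dist(x,C')\le r+D_a'\le2L$. So the difference of the squares is at most $3L\cdot2\Delta$.
\end{proof}

In the next three lemmas, $X$ is $\mu$-balanced and scaled so that $\OPT\le1$. The parameters are those of Algorithm \ref{alg:main}, with $\epsilon\le1$ and $\delta\le1/2$. In particular $B\ge\ln k$ and $\mu m\ge c_0^2\ln(k/\delta)/\xi^2$. The constants in $O(\cdot)$ do not depend on $c_0$. For integers $s\ge0$ let
\[
\mathcal C_s=\{C:\ Q(C)\le800,\ U(C)\le4^s\}.
\]

\begin{lemma}\label{lem:rad}
For every $s\ge0$,
\[
\sup_{C\in\mathcal C_s}Pf_C^2=O(4^s/\mu)\qquad\text{and}\qquad\E\sup_{C\in\mathcal C_s}\frac1m\sum_i\sigma_if_C(x_i)=O\Big(2^s\sqrt{\frac{\ln k}{\mu m}}\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, $\|w(C)\|\le R$ on $\mathcal C_s$ for some $R=O(2^s/\sqrt\mu)$. By \eqref{eq:tri}, $|\dist(x,C)-r(x)|$ is at most the largest of the numbers $D_a$ and $\rho_j$, and hence at most $R$. Thus $|f_C(x)|\le R(2r(x)+D_{a(x)})$ and $Pf_C^2\le R^2(8+2Q(C))$. This proves the first bound.

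For the second, let $\nu=\max_aN_a/(mp_a)$. Since $e^y-1\le2y$ on $[0,1]$,
\[
\E e^{\mu m\nu}\le\sum_a\exp\big(mp_a(e^{\mu/p_a}-1)\big)\le ke^{2\mu m},
\]
and so $\E\nu\le3$. Fix the sample and write $f_C(x)=\psi_C(x)+D_{a(x)}^2-r(x)^2$. The last term does not depend on $C$, so its signed sum has mean zero. For the middle term,
\[
\sum_i\sigma_iD_{a(x_i)}^2\le800\max_a\frac1{p_a}\Big|\sum_{i:\,a(x_i)=a}\sigma_i\Big| .
\]
Each of the $k$ normalized sums is sub-Gaussian with variance proxy $N_a/p_a^2\le\nu m/\mu$. The right side therefore has expectation $O(\sqrt{\nu m\ln k/\mu})$ over the signs.

For the first term we use Lemmas \ref{lem:chain} and \ref{lem:cert} with
\[
K=3k^2,\qquad L_i(C)=8\big(r(x_i)+D_{a(x_i)}\big),\qquad L^2=128\Big(\sum_ir(x_i)^2+800\,\nu m\Big).
\]
Indeed, $\sum_aN_aD_a^2\le\nu mQ(C)$ gives $\sum_iL_i(C)^2\le L^2$, and $D_a^2\le800/p_a$ gives $\sum_i\sup_CL_i(C)^2\le kL^2$. So this term contributes $O(RL\sqrt{\ln k})$. Finally, average over the sample, using $\E\sqrt\nu=O(1)$ and $\E L\le(\E L^2)^{1/2}=O(\sqrt m)$, and divide by $m$.
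\end{proof}

\begin{lemma}\label{lem:blocks}
With probability at least $1-\delta/2$, the following hold for all tuples $C$ simultaneously.
\begin{enumerate}
\item[(a)] If $Q(C)\le800$, then $|P_bf_C-Pf_C|\le\xi\max\{1,U(C)/8\}$ for at least $9B/10$ blocks $b$.
\item[(b)] If $Q(C)>800$, then $P_bf_C\ge20$ for at least $9B/10$ blocks $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We apply the usual median-of-means argument \cite{lm,kkz} to the class $\mathcal F=\bigcup_{s\ge0}\{4^{-s}f_C:C\in\mathcal C_s\}$. Each $\mathcal C_s$ contains $O$, and $f_O=0$. So the suprema in Lemma \ref{lem:rad} are nonnegative, and the supremum over the union is at most their weighted sum. Hence
\[
\mathcal R:=\E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i)=O\Big(\sqrt{\frac{\ln k}{\mu m}}\Big)=O\Big(\frac1{\sqrt{\mu\ell}}\Big),\qquad\sup_{f\in\mathcal F}Pf^2=O(1/\mu).
\]
Let $\tau=\xi/64$ and $\varphi(y)=\min\{1,(y/\tau-1)_+\}$, and put
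\[
Z=\sup_{f\in\mathcal F}\frac1B\sum_b\varphi(P_bf-Pf).
\]
Chebyshev's inequality gives $\E\varphi(P_bf-Pf)=O(1/(\mu\ell\tau^2))$ for each $f$. By Fact 3,
\[
\E Z\le O\Big(\frac1{\mu\ell\tau^2}\Big)+\frac2\tau\,\E\sup_{f\in\mathcal F}\frac1B\sum_b\sigma_b(P_bf-Pf).
\]
By Jensen's inequality, the last expectation can only increase if $Pf$ is replaced by the block average of an independent sample $x_1',\dots,x_m'$. Each pair $x_i,x_i'$ can then be swapped at random, which replaces the block signs by independent signs for the individual draws. So this expectation is at most $2\mathcal R$. As $\mu\ell\xi^2\ge c_0$, we obtain $\E Z=O(c_0^{-1/2})\le1/40$.

By Fact 2, $Z\le1/20$ except with probability $e^{-B/800}$. The same argument applies to $-\mathcal F$. When both bounds hold, every $f\in\mathcal F$ has $|P_bf-Pf|\le2\tau$ for at least $9B/10$ blocks. Given $C$, take the least $s$ with $C\in\mathcal C_s$. Then $4^s\le\max\{1,4U(C)\}$, and (a) follows.

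(b) Call cluster $a$ \emph{short} in block $b$ if that block has fewer than $p_a\ell/2$ draws from $X_a^*$. By Chebyshev's inequality this has probability at most $4/(\mu\ell)\le1/80$. By Markov's inequality, $P_br^2>40$ has probability at most $1/40$. By Fact 2, except with probability $(k+1)e^{-B/3200}$, every cluster is short in at most $B/40$ blocks and $P_br^2>40$ holds in at most $B/20$ blocks.

Assume this, and fix $C$ with $Q(C)>800$. Summed over all blocks, the terms $p_aD_a^2$ of short clusters total at most $Q(C)B/40$. So in all but $B/20$ blocks they total at most $Q(C)/2$. By \eqref{eq:tri}, $f_C(x)\ge D_{a(x)}^2/2-2r(x)^2$. Hence at least $9B/10$ blocks satisfy
\[
P_bf_C\ge\frac14\sum_{a\text{ not short in }b}p_aD_a^2-80\ge\frac{Q(C)}8-80\ge20 .
\]
The total failure probability is at most $(k+3)e^{-B/3200}\le\delta/2$.
\end{proof}

The error in part (a) grows with $U(C)$, which the algorithm cannot compute. The penalty is an observable upper bound for it.

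\begin{lemma}\label{lem:pen}
With probability at least $1-\delta/4$, we have $N_a\ge h$ for all $a$, and every tuple $C$ satisfies
\[
U(C)\le8\kappa(C)+16\qquad\text{and}\qquad\kappa(C)\le4+2\,\err(C).
\]
\end{lemma}
\begin{proof}
Call a draw \emph{near} if $r(x_i)^2\le8/\mu$. A draw fails to be near with probability at most $\mu/8$. By Fact 1, the following hold except with probability $(k+2)e^{-\mu m/24}\le\delta/4$.
\begin{itemize}
\item Every optimal cluster has at least $\mu m/2$ near draws, and hence at least $h$.
\item At most $\mu m/4$ draws are not near.
\item The sum of $r(x_i)^2$ over the near draws is at most $2m$.
\end{itemize}
For the last item, apply Fact 1 to the variables $\frac\mu8r(x_i)^2\,\mathbf 1[x_i\text{ is near}]$.

Let $I_1,\dots,I_k$ attain $\kappa(C)$. Each $I_j$ contains at least $\mu m/4$ near draws, and each of them satisfies $\rho_j^2\le2\|x_i-c_j\|^2+2r(x_i)^2$. Summing over the disjoint sets $I_j$ gives $\frac m4U(C)\le2m\kappa(C)+4m$, which is the first inequality.

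For the second, assign to $c_a$ any $h$ near draws from $X_a^*$. Then use $\|x_i-c_a\|^2\le2r(x_i)^2+2\|c_a-o_a\|^2$ and $h/m\le\mu\le p_a$.
\end{proof}

Lemmas \ref{lem:cand}, \ref{lem:blocks} and \ref{lem:pen} now give the main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. On every $\mu$-balanced instance, Algorithm \ref{alg:main} reads only
\[
m=O\Big(\frac{\log(k/\delta)}{\mu\epsilon^2}\Big)
\]
uniform draws, and with probability at least $1-\delta$ it returns centers $\hat C$ with $\cost(\hat C)\le(1+\epsilon)\OPT$. It uses $d\cdot m^{O(k/\epsilon)}$ arithmetic operations, independently of $n$.
\end{theorem}
\begin{proof}
The bound on $m$ is immediate, and the running time follows from $|\mathcal L|\le m^{kg}$. The algorithm commutes with scaling of the data. So it suffices to show that $\OPT\le1$ implies $Pf_{\hat C}\le\epsilon$ with probability at least $1-\delta$. Indeed, if $\OPT>0$ we scale it to $1$, and if $\OPT=0$ we let the scaling factor tend to infinity.

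For large $c_0$ we have $h\ge g\lceil\log_2(8/\delta)\rceil$. We apply Lemma \ref{lem:cand} with $\delta/4$ in place of $\delta$. With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:blocks} and \ref{lem:pen} hold and some $C^0\in\mathcal L$ has $\err(C^0)\le\xi$. Then $Pf_{C^0}\le\xi$, $Q(C^0)\le\xi$ and $\kappa(C^0)\le5$.

By Lemma \ref{lem:pen}, the error in Lemma \ref{lem:blocks}(a) is at most $\xi(\kappa(C)+2)$. Note that $\Phi_b(C)-P_br^2=P_bf_C+\xi\kappa(C)$. So for every $C\in\mathcal L$, each of the inequalities
\[
\Phi_b(C)-P_br^2\ge\min\{Pf_C-2\xi,\ 20\},\qquad\Phi_b(C^0)-P_br^2\le\xi+7\xi+5\xi=13\xi
\]
holds for at least $9B/10$ blocks. Both hold together for more than half of the blocks, and therefore
\begin{equation}\label{eq:tour}
T(C,C^0)\ge\min\{Pf_C-2\xi,\ 20\}-13\xi\ge-15\xi .
\end{equation}
Since $B$ is odd, $T(C^0,C)=-T(C,C^0)\le15\xi$ for all $C\in\mathcal L$. The choice of $\hat C$ then implies $T(\hat C,C^0)\le15\xi$. By \eqref{eq:tour}, $\min\{Pf_{\hat C}-2\xi,20\}\le28\xi<20$. Thus $Pf_{\hat C}\le30\xi=\epsilon$.
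\end{proof}

\section{Lower Bound}
We now show that the sample size in Theorem \ref{thm:main} is optimal. Perturbing the masses of a few sites is the classical source of lower bounds for $k$-means \cite{bll,kkz}. To gain the factor $\log k$, we hide a single perturbation among $\Omega(k)$ sites and let it determine the entire optimal cost.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $0<\mu\le1/(2k)$, $0<\epsilon\le1/8$ and $0<\delta\le1/10$. Suppose that a randomized algorithm sees $m$ uniform draws and, on every $\mu$-balanced instance in $\R$, returns $k$ centers of cost at most $(1+\epsilon)\OPT$ with probability at least $1-\delta$. Then
\[
m\ge\frac{\ln(k/\delta)}{1100\,\mu\epsilon^2}.
\]
\end{theorem}
\begin{proof}
Let $s=\lfloor(k+1)/3\rfloor$, so that $2s\ge\max\{2,\sqrt k\}$. Place \emph{heavy} sites at $4i$ for $1\le i\le k+1-2s$, and \emph{light} sites at $4i\pm1$ for $1\le i\le s$. There are $k+1$ sites in all. Let $\omega=1/\lfloor1/\mu\rfloor$, so that $\mu\le\omega\le\min\{2\mu,1/(2k)\}$. The distribution $\mathcal D_0$ gives mass $\omega$ to each light site and an equal share $\omega_0$ of the remaining mass to each heavy site. Since $2\omega(k+1-s)\le1$, we have $\omega_0\ge2\omega$.

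Fix a rational $\gamma\in[2\epsilon,4\epsilon]$, and note that $\gamma\le1/2$. For each light site $\theta$, obtain $\mathcal D_\theta$ from $\mathcal D_0$ by moving mass $\gamma\omega$ from $\theta$ to its heavy neighbor. All masses are rational, so these distributions are realized by multisets of a common size.

For any $k$ centers, some two sites lie in the same Voronoi cell. By the Centroid Lemma, two sites with masses $y,y'$ at distance $t$ then cost at least $t^2yy'/(y+y')$. Put $v=\omega\omega_0/(\omega+\omega_0)<\omega$. Under $\mathcal D_\theta$, this pair cost is
\begin{itemize}
\item at most $(1-\gamma)(1+\gamma/2)v\le(1-\epsilon)v$ for $\theta$ and its heavy neighbor;
\item at least $v$ for every other pair at distance $1$;
\item at least $\omega>v$ for all remaining pairs, since their distances are at least $2$ and their masses at least $\omega/2$.
\end{itemize}
So the optimal clustering merges $\theta$ with its neighbor and leaves the other sites alone. It is $\mu$-balanced, and $(1+\epsilon)\OPT<v$. In any $(1+\epsilon)$-approximate solution, therefore, $\theta$ and its neighbor are the only sites that share a cell. It follows that the events $A_\theta$, that the output is $(1+\epsilon)$-approximate for $\mathcal D_\theta$, are pairwise disjoint.

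Choose $\theta$ so that $A_\theta$ has probability at most $1/(2s)$ when the draws come from $\mathcal D_0$. It has probability at least $1-\delta$ when they come from $\mathcal D_\theta$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence shows that both $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)$ and $\mathrm{KL}(\mathcal D_0\|\mathcal D_\theta)$ are at most $3\gamma^2\omega\le96\mu\epsilon^2$.

The divergence of a Bernoulli law with mean $y$ from one with mean $y'$ is at least $y\ln(1/y')-H_2(y)$, where $H_2$ is the binary entropy. We apply the data processing inequality to $A_\theta$ in one direction and to its complement in the other:
\begin{align*}
96\mu\epsilon^2m&\ge0.9\ln(2s)-H_2(0.9)\ge0.4\ln(2s)\ge0.2\ln k,\\
96\mu\epsilon^2m&\ge\tfrac12\ln(1/\delta)-\ln2\ge0.19\ln(1/\delta).
\end{align*}
Adding the two inequalities proves the theorem.
\end{proof}

\section{Extensions}
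\subsection{Balanced $k$-Clustering}
Suppose now that every cluster is required to have between $l$ and $u$ points, where $l\ge1$ and the constraints are feasible. Xu et al.\ \cite[Theorem 2]{xu} show that a cheapest feasible assignment of $X$ to given centers is obtained from a minimum-cost flow. They substitute this assignment for the Voronoi partition, but state no approximation ratio for the resulting algorithm.

\begin{theorem}
With this substitution, Algorithm \ref{alg:scan} satisfies the guarantee of Theorem \ref{thm:scan} with $\mu=l/n$, on every dataset and relative to the best feasible clustering.
\end{theorem}
\begin{proof}
Let $X_1^*,\dots,X_k^*$ be a best feasible partition and let $\OPT$ be its value. The bounds on $\err$ in Lemma \ref{lem:cand} and Theorem \ref{thm:scan} use only that $p_a\ge\mu$ and that $o_a$ is the centroid of $X_a^*$. Assigning $X_a^*$ to $c_a$ is feasible and costs $\OPT+\err(C)$ by the Centroid Lemma. The flow assignment costs no more, and moving the centers to the centroids of its parts cannot increase the cost.
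\end{proof}

\subsection{Bounded Distributions}
Lemma \ref{lem:chain} also applies to the classical statistical form of $k$-means, where balancedness is replaced by boundedness and the error is additive.

\begin{theorem}\label{thm:ball}
Let $P$ be a distribution on the unit ball of a separable Hilbert space, and let $k\ge2$. Let $\hat C$ minimize the cost on $m$ independent draws from $P$ over all $k$-tuples in that ball. Then $\E\,\cost(\hat C)-\OPT=O(\sqrt{k\ln k/m})$.
\end{theorem}
\begin{proof}
Projecting centers onto the ball does not increase the cost, so we consider only tuples in the ball. Let $w(C)=(c_j,\|c_j\|^2)_{j\le k}$, whose norm is at most $\sqrt{2k}$. If $c_j$ is nearest to $x_i$, then
\[
\dist(x_i,C')^2-\dist(x_i,C)^2\le2|\ip{x_i}{c_j'-c_j}|+\big|\|c_j'\|^2-\|c_j\|^2\big| .
\]
So Lemma \ref{lem:chain} applies with $K=2k$, $L_i=2$ and $L=2\sqrt m$. By Fact 3, the expected supremum over $C$ of the true cost minus the sample cost is $O(\sqrt{k\ln k/m})$. The expected sample cost of $\hat C$ is at most $\OPT$, and the theorem follows.
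\end{proof}

\section{Discussion}
On a balanced instance, the smallest optimal cluster must receive about $\log(k/\delta)/\epsilon^2$ draws in the worst case, and this many always suffice. Neither the size of the dataset nor its geometry enters. The exponent $2$ is the price of choosing among the candidates. By Lemma \ref{lem:cand}, the list already contains a good solution after $O(\log(1/\delta)/\epsilon)$ draws per cluster.

The results have limits. Algorithm \ref{alg:main} needs a lower bound $\mu$ as input. Its running time is exponential in $k/\epsilon$ and its constants are large, and we report no experiments. It returns a solution and does not show that the sample is a coreset, so it does not subsume the coreset guarantees of \cite{ck,hhx}. The lower bound does not cover the almost perfectly balanced range $1/(2k)<\mu\le1/k$. We also leave open whether the same sample size suffices for $k$-median, since Lemma \ref{lem:cert} relies on expanding a squared norm.

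\end{document}
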